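\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\topk}{\mathrm{top}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Distance Queries at the Price of a Single Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a private dataset $X$ of $n$ points in $\R^d$, we want to publish an $\eps$-differentially private data structure that estimates $\sum_{x\in X}\|x-y\|_p$ at any query $y$, for $p\in\{1,2\}$. With relative error $\alpha$, Backurs, Lin, Mahabadi, Silwal and Tarnawski obtained additive error $\tilde O(Rd^{1.5}/(\eps\sqrt\alpha))$ for $\ell_1$ on $[0,R]^d$ and $\tilde O(R/(\eps\alpha^{1.5}))$ for $\ell_2$ on a ball of radius $R$. Later work saved a factor $\alpha^{-1/2}$ in both bounds. We obtain $O(Rd/\eps)$ and $O(R/\eps)$, without logarithmic factors, as soon as $n\ge C\log(2/\alpha)/(\eps\alpha^2)$. This much error is needed even for one query known in advance. The threshold on $n$ does not involve $d$, and it is optimal in high dimension.

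Both bounds follow from a guarantee that adapts to the dataset. Its additive error is proportional to the contribution of the few points farthest from the query, and the size of the domain enters only through two exponentially decaying terms. We prove that both terms are necessary. The data structure is built in polynomial time and its query time is nearly linear in $d$.
\end{abstract}

\section{Introduction}
A learning pipeline that uses sensitive data often has to decide how close a candidate point is to that data. This happens when public examples are selected for pre-training, when synthetic examples are filtered, and when a point is assigned to the nearest class. The candidates are numerous and are usually not known beforehand. It is therefore convenient to publish one summary of the data under differential privacy (DP) \citep{dmns} and to compute every score from it.

We study the case where the score is a sum of $\ell_1$ or $\ell_2$ distances. \citet{hr} gave data structures for this problem whose additive error grows polynomially with the size of the dataset. \citet{blmst} reduced the growth to polylogarithmic by allowing a small relative error $\alpha$, and \citet{liu} refined their construction. Each of these bounds exceeds the error of answering a single known query with Laplace noise by a polynomial factor in the dimension or in $1/\alpha$. We show that this overhead can be removed entirely on all but small datasets.

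\subsection{Our Results}

\paragraph{Definitions.} Datasets have a public size $n$, and two of them are neighboring if one is obtained from the other by replacing one point. Throughout, $0<\eps\le1$.

\begin{definition}[\citet{dmns}]
A randomized algorithm $\mathcal M$ is $\eps$-DP if $\Pr[\mathcal M(X)\in O]\le e^{\eps}\Pr[\mathcal M(X')\in O]$ for all neighboring $X,X'$ and all events $O$.
\end{definition}

\paragraph{Function release.} We use the model of \citep{wnm,blmst}. The private algorithm outputs the description of a function $\D$, which can then be evaluated any number of times. Accuracy is measured at each fixed query, in expectation over the construction of $\D$.

Fix $p\in\{1,2\}$ and a public bound $\Delta$ such that $\|x\|_p\le\Delta$ for all data points. After a translation, the $\ell_1$ problem on $[0,R]^d$ has $\Delta=Rd/2$. The $\ell_2$ problem on a ball of radius $R$ has $\Delta=R$.

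\begin{definition}[Distance Query]
For $y\in\R^d$, let $F(y)=\sum_{x\in X}\|x-y\|_p$. Let $T_k(y)$ be the sum of the $k$ largest terms of this sum.
\end{definition}

\begin{definition}[Error Notation \citep{blmst}]
A data structure has error $(1+\alpha,A)$ if $\E|\D(y)-F(y)|\le\alpha F(y)+A$ for every dataset and every query $y$.
\end{definition}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{c|c|c|c|c}
Distance & Error of \citep{blmst} & Error of \citep{liu} & Our Error & Our Query Time\\\hline
$\ell_1$ & $\big(1+\alpha,\tilde O(\frac{Rd^{1.5}}{\eps\sqrt\alpha})\big)$ & $\big(1,\tilde O(\frac{Rd^{1.5}}{\eps})\big)$ & $\big(1+\alpha,O(\frac{Rd}{\eps})\big)$ & $\tilde O(d+\frac1{\alpha^2})$\\
$\ell_2$ & $\big(1+\alpha,\tilde O(\frac{R}{\eps\alpha^{1.5}})\big)$ & $\big(1+\alpha,\tilde O(\frac{R}{\eps\alpha})\big)$ & $\big(1+\alpha,O(\frac{R}{\eps})\big)$ & $\tilde O(\frac d{\alpha^2})$
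\end{tabular}
\caption{Bounds under $\eps$-DP. Our entries assume $n\ge C\log(2/\alpha)/(\eps\alpha^2)$, and their additive errors are optimal for $\alpha\le1/2$. The notation $\tilde O$ hides logarithmic factors.}\label{table}
\end{table}

\paragraph{Discussion of Theoretical Results.} Table~\ref{table} compares our worst-case bounds with the earlier ones. Our entries are instances of the following statement, which holds for every $n$ and $d$.

\begin{theorem}[Informal; see Corollary~\ref{cor:worst}]\label{inf:worst}
For $p\in\{1,2\}$ and $\alpha\in(0,1)$, there is an $\eps$-DP data structure for $\ell_p$ distance queries with error
\[\Big(1+\alpha,\ O\Big(\frac\Delta\eps\Big)\cdot\Big(1+\frac1\alpha e^{-\Omega(\alpha^2\eps n)}\Big)\Big).\]
In particular, the additive error is $O(\Delta/\eps)$ when $n\ge C\log(2/\alpha)/(\eps\alpha^2)$.
\end{theorem}

In this range of $n$ we gain a factor $\sqrt d$ for $\ell_1$ and $1/\alpha$ for $\ell_2$ over the best previous additive errors, along with all logarithmic factors. The $\ell_1$ bound of \citep{liu} has no relative error, but the gain of $\sqrt d$ is impossible without one (Remark~\ref{rem:additive}).

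The public bound $\Delta$ can be much larger than the spread of the actual data. Our main theorem gives additive error far below $\Delta/\eps$ on such data.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{inf:main}
For every integer $k$ with $1/\eps\le k\le n$, there is an $\eps$-DP data structure such that, for every $y\in\R^d$,
\[\E|\D(y)-F(y)|\le\alpha F(y)+O(T_k(y))+O\Big(\frac\Delta\eps\Big)\cdot\Big(e^{-\eps k}+\frac1\alpha e^{-\Omega(\alpha^2\eps n)}\Big).\]
\end{theorem}

For example, if the $k$ farthest points account for at most an $\alpha$ fraction of $F(y)$, then the error is purely relative apart from the two exponential terms. The theorem also lets us replace $\Delta$ by the unknown diameter of $X$ at a logarithmic cost (Corollary~\ref{cor:diam}). Neither exponential term can be avoided.

\begin{theorem}[Informal; see Theorem~\ref{thm:lb} and Corollary~\ref{cor:tight}]
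Suppose $\alpha\le1/2$ and that $d$ and $\eps n$ are at least $1/\alpha^2$. Then Theorem~\ref{inf:worst} is optimal up to the constants in front and in the exponent. The same holds for the last term of Theorem~\ref{inf:main} when $k$ is at most a small multiple of $\alpha n$.
\end{theorem}

We do not determine the optimal error when $d<1/\alpha^2$ and $n$ is below the threshold. There the $\ell_1$ bound of \citep{liu} can be smaller than ours. The parameters are public, so one can always choose the better of the two structures.

\section{Technical Overview}
The earlier constructions add noise at the scale of the whole domain. We first locate the dataset and then measure everything relative to that location. All of the noise, except for the noise in one scalar, can then be charged to the relative error.

\paragraph{Distances via Squared Euclidean Sketches.} Both $\ell_1$ and $\ell_2$ embed into squared Euclidean distance. Composing the embedding with a sketch of dimension $m=O(1/\alpha^2)$ preserves each distance up to expected relative error $\alpha$. This is a standard device in streaming algorithms \citep{fksv}. It leaves us with the function $G(b)=\sum_i\|a_i-b\|_2^2$ for bounded points $a_i\in\R^m$.

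\paragraph{Single-Query Error via Recentering.} For any center $c$ and $u=b-c$,
\begin{equation}\label{eq:expand}
G(b)=W-2\ip su+n\|u\|_2^2,\qquad W=\sum_i\|a_i-c\|_2^2,\qquad s=\sum_i(a_i-c).
\end{equation}
\citet{blmst} use this identity for $\ell_2^2$ queries with $c$ equal to the mean, where $s$ vanishes. With only about $m/\eps$ points we cannot estimate the mean that accurately, so we use a rough center and keep the linear term. If $c$ is within a constant number of standard deviations of the mean, then $W+n\|u\|_2^2=O(G(b))$. We estimate $\ip su$ with error about $\|u\|_2\sqrt{nW/m}$, which is $O(\alpha G(b))$. What remains is the scalar $W$, which does not depend on the query.

\paragraph{A Center via Self-Correcting Search.} We find $c$ by computing clipped means with a shrinking radius, as in CoinPress \citep{coinpress}. Each round can spend only $O(m/n)$ of the privacy budget, and an uncorrected failure in an early round would dominate the expected error. We therefore also let the radius grow, in the spirit of noisy binary search with backtracking \citep{frpu}. A potential function shows that the expected error still decays exponentially in the number of rounds.

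\paragraph{The Linear Term via Shells.} We group the points into dyadic shells around $c$. A shell with $n_j$ points is summarized by about $\eps n_j$ bounded random features. This balance between sampling error and privacy noise is the one used in \citep{nikolov,wnm}. The shells are disjoint, so they share one privacy budget. Their estimates are unbiased and independent, so the number of shells costs nothing. Discarding shells with few points gives the term $T_k$. Dyadic buckets with a noisy threshold were used for scalar sums in \citep{dlfsy}.

\paragraph{Lower Bounds via Nested Scales.} We put all $n$ points at one location, which encodes a codeword of length about $1/\alpha^2$ at each of many scales. An accurate data structure reveals the codewords one after another, until the additive error hides the next scale. Privacy limits the total information to $\eps n$. The encoding follows augmented indexing lower bounds for norm estimation \citep{knw}, and the information bound is from \citep{mmprtv}.

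\subsection{Outline of the Paper}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:sq} solves the squared Euclidean problem in dimension $m$, and Section~\ref{sec:high} deduces the main theorem. Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:cor} derives the worst-case and diameter-dependent guarantees.

\section{Related Work}\label{sec:related}
The result that we improve is the following.

\begin{theorem}[\citet{blmst}]
For data in $[0,R]^d$ there is an $\eps$-DP data structure for $\ell_1$ queries with error $(1+\alpha,\tilde O(Rd^{1.5}/(\eps\sqrt\alpha)))$. For data in a Euclidean ball of radius $R$ there is one that answers each fixed $\ell_2$ query, with probability $0.99$, up to relative error $\alpha$ and additive error $\tilde O(R/(\eps\alpha^{1.5}))$.
\end{theorem}

The same paper proves a lower bound of $\tilde\Omega(Rd/\eps)$ for purely additive $\ell_1$ error, and reaches linear dependence on $d$ under approximate DP. It asks about the gap between $d$ and $d^{1.5}$ under pure DP, and about the role of the relative error. The strongest subsequent bound that we know of stores partial sums, as well as counts, in the trees of \citep{blmst}.

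\begin{theorem}[\citet{liu}]
For data in $[0,R]^d$ there is an $\eps$-DP data structure for $\ell_1$ queries with error $(1,O(Rd^{1.5}\log^{1.5}(n)/\eps))$ and query time $O(d\log n)$.
\end{theorem}

Embedding $\ell_2$ into $\ell_1$ gives the corresponding $\ell_2$ entry of Table~\ref{table}.

\paragraph{Other Works on Private Similarity.} The kernel density results of \citep{blmst} have been made faster in \citep{wagner26,msw}. We do not treat kernels. Private coresets \citep{ffkn} approximate clustering costs at all queries simultaneously. This is a stronger requirement than ours, and their additive error has an extra dependence on the dimension. Relative error is also known to reduce additive error in continual release \citep{lwy}.

\paragraph{Data-Dependent Error.} \citet{hly} estimate a mean with error proportional to the diameter of the data, by shifting to a rough center and clipping. \citet{dkss} compare private estimators with the effect of deleting a few extreme points, which is also what $T_k$ measures. \citet{hsu} give a scale-adaptive algorithm for the geometric median, the minimizer of $F$ for $p=2$. These works release one point or one number, whereas we release the whole function $F$.

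\section{$\ell_2^2$ Distance Query in Low Dimension}\label{sec:sq}
In this section $\|\cdot\|$ is the Euclidean norm, and the private points $a_1,\dots,a_n\in\R^m$ satisfy $\|a_i\|\le2$. Let
\[\mu=\frac1n\sum_ia_i,\qquad\sigma^2=\frac1n\sum_i\|a_i-\mu\|^2,\qquad G(b)=\sum_i\|a_i-b\|^2=n\sigma^2+n\|b-\mu\|^2.\]
We write $\Pi_r(v)=rv/\max\{r,\|v\|\}$ for the projection onto the ball of radius $r$, and $A\lesssim B$ for $A\le CB$ with an absolute constant $C$. For a nonnegative vector $w$, let $\topk(w)$ be the sum of its $k$ largest entries. This function is monotone, subadditive, and $1$-Lipschitz in $\ell_1$. Each occurrence of $\Lap(\lambda)$ is a fresh Laplace variable of scale $\lambda$.

\begin{remark}[Parameters]
We are given an integer $k$ with $1/\eps\le k\le n$, and we set
\[N=\eps n,\qquad\kappa=\eps k\ge1,\qquad J=\lceil2\kappa+\log_2n\rceil,\qquad L=\min\{J,\lfloor c_0N/m\rfloor\},\qquad c_0=10^{-7}.\]
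Note that $n2^{-J}\le e^{-\kappa}$. We make no attempt to optimize constants.
\end{remark}

\begin{algorithm}[!ht]
\caption{Finding a center}\label{alg:center}
\begin{algorithmic}[1]
\State $c\gets0$, \ $r\gets16$
\For{$L$ rounds}
\State Draw $Z\in\R^m$ with density proportional to $\exp(-N\|Z\|/(8rL))$
\State $v\gets\frac1n\sum_i\Pi_r(a_i-c)+Z$
\State \textbf{if} $\|v\|\le r/2$ \textbf{then} $(c,r)\gets(c+v,r/2)$ \textbf{else} $r\gets2r$
\EndFor
\State \textbf{Return} $\Pi_2(c)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Data structure for $\ell_2^2$ queries}\label{alg:sq}
\begin{algorithmic}[1]
\State Compute $c$ by Algorithm~\ref{alg:center} and let $z_i=a_i-c$ \Comment{$\|z_i\|\le4$}
\For{$j=0,\dots,J$}
\State $r_j\gets4\cdot2^{-j}$, \ $I_j\gets\{i:r_j/2<\|z_i\|\le r_j\}$, \ $n_j\gets|I_j|$
\State $\hat n_j\gets n_j+\Lap(8/\eps)$; call shell $j$ \emph{kept} if $\hat n_j\ge16k$
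\EndFor
\For{each kept shell $j$}
\State $\hat W_j\gets\sum_{i\in I_j}\|z_i\|^2+r_j^2\,\Lap(8/\eps)$
\State $m_j\gets\min\{m,\lceil\eps\hat n_j\rceil\}$; draw independent standard Gaussians $g_{j1},\dots,g_{jm_j}\in\R^m$
\State $Y_{jl}\gets\sum_{i\in I_j}\|z_i\|\,\mathrm{sign}\ip{g_{jl}}{z_i}+r_jm_j\,\Lap(8/\eps)$ for $l=1,\dots,m_j$
\State $\hat s_j\gets\frac{\sqrt{\pi/2}}{m_j}\sum_lY_{jl}\,g_{jl}$
\EndFor
\State \textbf{Release} $c$, \ $\hat W=\sum_{j\text{ kept}}\hat W_j$ \ and \ $\hat s=\sum_{j\text{ kept}}\hat s_j$
\State \textbf{Query} $b$: return $\hat G(b)=\hat W-2\ip{\hat s}{b-c}+n\|b-c\|^2$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dp}
Algorithm~\ref{alg:sq} is $\eps$-DP.
\end{lemma}
\begin{proof}
In a round of Algorithm~\ref{alg:center}, replacing one point moves the clipped mean by at most $2r/n$. This changes the log-density of $v$ by at most $\frac{2r}n\cdot\frac N{8rL}=\frac\eps{4L}$, so $c$ is $\eps/4$-DP.

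Given $c$, consider in turn the vectors $(\hat n_j)_j$, $(\hat W_j/r_j^2)_j$ and $(Y_{jl}/(r_jm_j))_{j,l}$. Fix the earlier outputs and the Gaussians. In each vector, one point contributes a summand of $\ell_1$ norm at most $1$, since it lies in at most one shell. Each vector is therefore a statistic of $\ell_1$ sensitivity at most $2$ with $\Lap(8/\eps)$ noise in every coordinate, which is $\eps/4$-DP. The lemma follows by composition and post-processing.
\end{proof}

We turn to accuracy, starting with the center.

\begin{lemma}\label{lem:center}
The output of Algorithm~\ref{alg:center} satisfies $\E\|c-\mu\|^2\lesssim\sigma^2+2^{-L}$.
\end{lemma}
\begin{proof}
For a state $(c,r)$ define
\[\xi=\|c-\mu\|,\qquad\rho=\max\{\xi-64\sigma,0\},\qquad P=\max\{r,\,64\rho^2/r\}.\]
Initially $P=16$. We always have $P\ge8\rho$, the geometric mean of the two terms. Primes denote values after one round. If the radius doubles, then $P'\le2P$. If it halves, then $\rho'\le\rho+r/2$, so $64\rho'^2/r'\le256\rho^2/r+64r$. Hence in every round
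\begin{equation}\label{eq:any}P'\le68P.\end{equation}

Call a round good if $\|Z\|\le r/32$. The norm $\|Z\|$ has a Gamma distribution with mean $8rLm/N\le8c_0r$. By Markov's inequality, a round is bad with probability at most $256c_0$, whatever the past. We claim that in a good round
\begin{equation}\label{eq:good}P'\le\max\{P/2,\ 68\cdot64\,\sigma\}.\end{equation}
If $\max\{r,\xi\}<64\sigma$, then $P=r<64\sigma$ and \eqref{eq:any} gives the claim. Assume now that $\max\{r,\xi\}\ge64\sigma$. The function $M(x)=\max\{r,\|x\|\}$ is $1$-Lipschitz and is at least $\|x\|$, so
\[\|\Pi_r(x)-\Pi_r(x')\|\le\frac{r\|x-x'\|}{M(x)}+\frac{r\|x'\|\,|M(x')-M(x)|}{M(x)M(x')}\le\frac{2r\|x-x'\|}{M(x)}.\]
Apply this with $x=\mu-c$ and $x'=a_i-c$, and average over $i$. We get
\[\|v-\Pi_r(\mu-c)\|\le\frac{2r\sigma}{\max\{r,\xi\}}+\frac r{32}\le\frac r{16}.\]

\noindent\textbf{Case 1:} $\|v\|\le r/2$. Then $\min\{\xi,r\}\le9r/16$, so $\Pi_r(\mu-c)=\mu-c$ and $\rho'\le\xi'\le r/16$. Thus $P'=r/2\le P/2$.

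\smallskip\noindent\textbf{Case 2:} $\|v\|>r/2$. Then $\xi\ge7r/16$ and $P'=\max\{2r,32\rho^2/r\}$. If $\rho\ge r/4$, then $P'=32\rho^2/r\le P/2$. Otherwise $64\sigma\ge\xi-\rho\ge3r/16$, and $P'=2r\le11\cdot64\sigma$.

\smallskip This proves \eqref{eq:good}. Since $256c_0\cdot68^2\le1/4$, inequalities \eqref{eq:any} and \eqref{eq:good} give $\E P'^2\le\frac12\E P^2+O(\sigma^2)$. After $L$ rounds, $\E P^2\lesssim2^{-L}+\sigma^2$. Finally, $\xi\le64\sigma+P/8$, and the last projection does not increase $\xi$ because $\|\mu\|\le2$.
\end{proof}

\begin{lemma}\label{lem:shell}
Fix the center $c$ and a query $b$. Let $u=b-c$, $W=\sum_i\|z_i\|^2$ and $T=\topk((\|z_i\|^2)_i)$. Over the remaining randomness of Algorithm~\ref{alg:sq},
\[\E|\hat G(b)-G(b)|\lesssim T+k\|u\|^2+\|u\|\sqrt{nW\Big(\frac1m+\frac1N\Big)}+\frac{e^{-\kappa}}\eps.\]
\end{lemma}
\begin{proof}
Let $t_j=\min\{n_j,k\}$. We first show that
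\begin{equation}\label{eq:top}\sum_jt_jr_j^2\lesssim T\qquad\text{and}\qquad\sum_jt_jr_j\lesssim\sqrt{kT}.\end{equation}
Let $\tau$ be the $k$th largest of the norms $\|z_i\|$, and let $q\in\{1,2\}$. The shells with $r_j\ge2\tau$ contain only points of norm greater than $\tau$, so they contribute at most $2^q\,\topk((\|z_i\|^q)_i)$ to $\sum_jt_jr_j^q$. The other shells contribute at most $2k(2\tau)^q\le2^{q+1}\topk((\|z_i\|^q)_i)$, by summing a geometric series. This gives \eqref{eq:top}, using Cauchy--Schwarz for $q=1$. We will also use that, for $n_j>0$,
\begin{equation}\label{eq:count}\Pr[\hat n_j<n_j/2]=\tfrac12e^{-\eps n_j/16}\le8/(\eps n_j).\end{equation}

By \eqref{eq:expand}, point $i$ contributes $\|z_i\|^2-2\ip{z_i}u$ to $G(b)-n\|u\|^2$. The error therefore has four parts.

\smallskip\noindent\textbf{Points in no shell.} These have $\|z_i\|\le2^{1-J}$. Their total contribution has absolute value $\lesssim n2^{-J}(1+\|u\|^2)\le e^{-\kappa}+\|u\|^2$.

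\smallskip\noindent\textbf{Discarded shells.} If $n_j>32k$, then by \eqref{eq:count} shell $j$ is discarded with probability at most $8k/n_j$. So $n_j\Pr[j\text{ discarded}]\le32t_j$ for every $j$. By \eqref{eq:top}, the expected error from these shells is
\[\lesssim\sum_jt_j(r_j^2+r_j\|u\|)\lesssim T+\|u\|\sqrt{kT}\lesssim T+k\|u\|^2.\]

\noindent\textbf{Noise in $\hat W$.} A shell with $n_j<k$ is kept with probability at most $\frac12e^{-15\kappa/8}$. So $\Pr[j\text{ kept}]\le t_j/k+e^{-\kappa}$ for every $j$. The expected error is at most
\[\frac8\eps\sum_jr_j^2\Big(\frac{t_j}k+e^{-\kappa}\Big)\lesssim T+\frac{e^{-\kappa}}\eps.\]

\noindent\textbf{Error in $\hat s$.} Condition on the noisy counts. For a standard Gaussian $g$ we have $\E[\|z\|\,\mathrm{sign}\ip gz\,g]=\sqrt{2/\pi}\,z$. Thus the $\hat s_j$ are independent unbiased estimates of $s_j=\sum_{i\in I_j}z_i$. Each is an average of $m_j$ independent terms, and the noiseless part of $Y_{jl}$ is at most $n_jr_j$ in absolute value. Hence
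\[\mathrm{Var}\ip{\hat s_j}u\le\frac\pi2\,\|u\|^2r_j^2\Big(\frac{n_j^2}{m_j}+\frac{128\,m_j}{\eps^2}\Big).\]
We now average over the counts. A kept shell has $m_j\ge1$, so \eqref{eq:count} gives
\[\E[1/m_j;\ j\text{ kept}]\le\frac1m+\frac{10}{\eps n_j}\qquad\text{when }n_j>0.\]
Next write $\eps\hat n_j=\eps n_j+\lambda$ with $\lambda\sim\Lap(8)$. If $n_j\ge k$, then $\E[m_j;\ j\text{ kept}]\le\eps n_j+9\le10\eps n_j$. If $n_j<k$, then the shell is kept only when $\lambda\ge15\kappa$, and in that event $m_j\le2\lambda$. So $\E[m_j;\ j\text{ kept}]\le(15\kappa+8)e^{-15\kappa/8}\lesssim e^{-\kappa}$. Since $\sum_jn_jr_j^2\le4W$,
\[\E\Big(\sum_{j\text{ kept}}\ip{\hat s_j-s_j}u\Big)^2\lesssim\|u\|^2\sum_jr_j^2\Big(\frac{n_j^2}m+\frac{n_j}\eps+\frac{e^{-\kappa}}{\eps^2}\Big)\lesssim\|u\|^2\Big(\frac{nW}m+\frac{nW}N+\frac{e^{-\kappa}}{\eps^2}\Big).\]
Take square roots and use $\|u\|e^{-\kappa/2}/\eps\le k\|u\|^2+e^{-\kappa}/\eps$. Adding the four parts proves the lemma.
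\end{proof}

\begin{theorem}\label{thm:sq}
Run Algorithm~\ref{alg:sq} with $k$ replaced by $\min\{k,\lceil\max\{n/m,1/\eps\}\rceil\}$. Then for every $b\in\R^m$,
\[\E|\hat G(b)-G(b)|\lesssim\frac{G(b)}{\sqrt m}+\topk\big((\|a_i-b\|^2)_i\big)+\frac1\eps\Big(e^{-\eps k}+\sqrt m\,e^{-c_0N/(2m)}\Big).\]
\end{theorem}
\begin{proof}
If the replacement lowers $k$, then $\topk$ does not increase and the new value satisfies $e^{-\eps k}\le e^{-N/m}$. So it suffices to prove the bound for the new value, which is at most $n/m+2/\eps$.

Let $T_b=\topk((\|a_i-b\|^2)_i)$ and $H=W+n\|u\|^2$. We have $W=n\sigma^2+n\|c-\mu\|^2$ and $\|u\|^2\le2\|b-\mu\|^2+2\|c-\mu\|^2$. Therefore $H\le2G(b)+3n\|c-\mu\|^2$, and Lemma~\ref{lem:center} gives
\[\E H\lesssim G(b)+n2^{-L}.\]
We bound the terms of Lemma~\ref{lem:shell} using $H$. First, $T\le2T_b+2k\|u\|^2$ and $k\|u\|^2\le(k/n)H$. Second, by the AM--GM inequality,
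\[\|u\|\sqrt{nW\Big(\frac1m+\frac1N\Big)}\le\frac H{\sqrt m}+\frac{\sqrt m\,W}N.\]
If $N\ge m$, the last term is at most $H/\sqrt m$. If $N<m$, then $W\le16n$ shows that it is at most $16\sqrt m/\eps\lesssim(\sqrt m/\eps)e^{-c_0N/(2m)}$. Altogether,
\[\E|\hat G(b)-G(b)|\lesssim T_b+\Big(\frac kn+\frac1{\sqrt m}\Big)\big(G(b)+n2^{-L}\big)+\frac1\eps\Big(e^{-\kappa}+\sqrt m\,e^{-c_0N/(2m)}\Big).\]
Since $(k/n)G(b)\le T_b$, it remains to bound $(k+n/\sqrt m)2^{-L}$. If $L=J$, this is at most $2e^{-\kappa}$. Otherwise it is at most
\[\frac{4\sqrt m}\eps\Big(\frac Nm+1\Big)2^{-c_0N/m}\lesssim\frac{\sqrt m}\eps\,e^{-c_0N/(2m)}.\qedhere\]
\end{proof}

\section{High-Dimensional $\ell_1$ and $\ell_2$ Queries}\label{sec:high}
We now reduce $\ell_p$ queries to the problem of Section~\ref{sec:sq}. Scale so that $\Delta=1$. Let $m$ be a power of two, let $0<\eta\le1/m$, and let $\mathcal B=\{y\in\R^d:\|y\|_p\le2\sqrt m\}$. For a random variable $V$, write $\|V\|_{L^2}=(\E V^2)^{1/2}$. We use the following standard sketch.

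\begin{theorem}[CountSketch \citep{ccf,tz}]\label{thm:cs}
Let $S$ be a matrix with $m$ rows and one nonzero entry per column. Suppose the rows of these entries are uniform and pairwise independent, and their values are uniform $4$-wise independent signs, independent of the rows. Then for every $v$, the variable $\|Sv\|_2^2$ has mean $\|v\|_2^2$ and variance at most $2\|v\|_2^4/m$.
\end{theorem}

\begin{lemma}\label{lem:sketch}
There is a random map $\Psi:\mathcal B\to\R^m$ with $\Psi(0)=0$ such that, for all $x,y\in\mathcal B$ and $f=\|x-y\|_p$,
\[\big\|\,\|\Psi(x)-\Psi(y)\|_2^2-f\,\big\|_{L^2}\le3f/\sqrt m+3\eta.\]
It can be evaluated in time $O(dq+m)$ for $p=1$ and $O(m(d+q))$ for $p=2$, where $q=O(\log(2dm/\eta))$.
\end{lemma}
\begin{proof}
We first map linearly into $\ell_1^{d'}$. For $p=1$, let $U$ be the identity and $d'=d$. For $p=2$, let $d'=m$ and let $U$ have rows $\theta_i/(m\gamma)$. Here the $\theta_i$ are independent uniform unit vectors, and $\gamma$ is the mean absolute value of one coordinate of $\theta_i$. For a standard Gaussian $g\in\R^d$ we have $\sqrt{2/\pi}=\gamma\,\E\|g\|_2\le\gamma\sqrt d$. So $|\ip{\theta_i}{x-y}|/\gamma$ has mean $f$ and second moment $f^2/(d\gamma^2)\le\pi f^2/2$. For both values of $p$, the variable $f_1=\|Ux-Uy\|_1$ therefore satisfies
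\[\|f_1-f\|_{L^2}\le0.8f/\sqrt m,\qquad\|f_1\|_{L^2}\le1.3f.\]
Moreover, $U$ maps $\mathcal B$ into $[-M,M]^{d'}$ with $M=3\sqrt{dm}$.

Next divide $[-M,M]$ into $2^q$ equal cells of length at most $\eta/(2d')$. For a grid point $t$, let $\chi_t$ be the indicator of $[-M,t)$, so that $\int(\chi_t-\chi_{t'})^2=|t-t'|$. In the orthonormal Haar basis of functions that are constant on cells, $\chi_t$ has at most $q+1$ nonzero coefficients. They belong to the constant function and to the wavelets whose support has $t$ in its interior. To define $\varphi(x)$, round each coordinate of $Ux$ toward zero to a grid point $t$, take the Haar coefficients of $\chi_t-\chi_0$, and concatenate over the coordinates. Then $\varphi(0)=0$, the $O(d'q)$ nonzero entries of $\varphi(x)$ can be listed from $Ux$ in time $O(d'q)$, and
\[\big|\,\|\varphi(x)-\varphi(y)\|_2^2-f_1\big|\le\eta.\]

Finally let $\Psi=S\varphi$, with $S$ independent of $U$. By Theorem~\ref{thm:cs} and the triangle inequality, the $L^2$ error is at most $0.8f/\sqrt m+\eta+\sqrt{2/m}\,(1.3f+\eta)\le3f/\sqrt m+3\eta$.
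\end{proof}

Privacy requires the sketched data to be bounded for every outcome of $\Psi$, so we clip them. We clip nearby queries as well, which keeps the resulting error proportional to the distance. Define
\[\Phi(y)=\Pi_2(\Psi(y))\ \text{ if }\|y\|_p\le2,\qquad\Phi(y)=\Psi(y)\ \text{ for all other }y\in\mathcal B.\]

\begin{lemma}\label{lem:clip}
If $\|x\|_p\le1$, $y\in\mathcal B$ and $f=\|x-y\|_p$, then $\E\big|\,\|\Phi(x)-\Phi(y)\|_2^2-f\,\big|\lesssim f/\sqrt m+\eta$.
\end{lemma}
\begin{proof}
Let $Q=\|\Psi(x)-\Psi(y)\|_2^2$ and $Q'=\|\Phi(x)-\Phi(y)\|_2^2$. By Lemma~\ref{lem:sketch}, it suffices to bound $\E|Q-Q'|$. If $\|w\|_p\le2$, then Lemma~\ref{lem:sketch} for the pair $(w,0)$ and Chebyshev's inequality give $\Pr[\|\Psi(w)\|_2^2>4]\le81/(4m)$. Hence $\Pr[Q\ne Q']\lesssim1/m$, and Cauchy--Schwarz gives $\E|Q-Q'|\lesssim\|Q-Q'\|_{L^2}/\sqrt m$.

If $\|y\|_p\le2$, then $0\le Q'\le Q$ because $\Pi_2$ is $1$-Lipschitz, and $\|Q\|_{L^2}\le4f+3\eta$. If $\|y\|_p>2$, then $Q$ and $Q'$ both lie between $0$ and $2\|\Psi(x)\|_2^2+2\|\Psi(y)\|_2^2$. This variable has $L^2$ norm $O(\|y\|_p)$, and $\|y\|_p\le2f$. In both cases $\|Q-Q'\|_{L^2}\lesssim f+\eta$.
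\end{proof}

\begin{algorithm}[!ht]
\caption{High-dimensional $\ell_p$ distance query, for $\Delta=1$}\label{alg:main}
\begin{algorithmic}[1]
\State Let $m$ be the least power of two with $m\ge C_0/\alpha^2$, for a large constant $C_0$, and let $\eta=e^{-\eps k}/(nm)$
\State Draw $\Phi$ independently of $X=(x_1,\dots,x_n)$ and release it
\State Build the data structure of Theorem~\ref{thm:sq} on the points $a_i=\Phi(x_i)$
\State \textbf{Query} $y$: return $\hat G(\Phi(y))$ if $y\in\mathcal B$, and $n\|y\|_p$ otherwise
\end{algorithmic}
\end{algorithm}

Running times below count arithmetic operations and exact samples from standard distributions.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $p\in\{1,2\}$ and $\alpha\in(0,1)$, and let $k$ be an integer with $1/\eps\le k\le n$. Algorithm~\ref{alg:main} is $\eps$-DP. For every dataset in the $\ell_p$ ball of radius $\Delta$ and every $y\in\R^d$,
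\[\E|\D(y)-F(y)|\le\alpha F(y)+C\,T_k(y)+\frac{C\Delta}\eps\Big(e^{-\eps k}+\frac1\alpha e^{-\alpha^2\eps n/C}\Big).\]
With $\Lambda=\eps k+\log(2nd/\alpha)$, the query time is $t_{\rm q}=O(d\Lambda+\alpha^{-2})$ for $p=1$ and $t_{\rm q}=O((d+\Lambda)\alpha^{-2})$ for $p=2$. The construction time is $O(n(t_{\rm q}+\Lambda\alpha^{-2}+\alpha^{-4}))$. Apart from the data-independent map $\Phi$, the release consists of $O(\alpha^{-2})$ numbers.
\end{theorem}
\begin{proof}
For every outcome of $\Phi$ we have $\|a_i\|_2\le2$, and $a_i$ depends only on $x_i$. So privacy follows from Lemma~\ref{lem:dp}.

Let $\Delta=1$. If $y\notin\mathcal B$, then the error is at most $n$, while $F(y)\ge n(2\sqrt m-1)\ge n\sqrt m$. The relative error is thus at most $\alpha$.

Otherwise let $b=\Phi(y)$, $w_i=\|a_i-b\|_2^2$ and $f_i=\|x_i-y\|_p$. Lemma~\ref{lem:clip} gives
\[\E\sum_i|w_i-f_i|\lesssim F(y)/\sqrt m+e^{-\eps k}.\]
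The same bound then holds for $\E|G(b)-F(y)|$ and for $\E|\topk(w)-T_k(y)|$. Apply Theorem~\ref{thm:sq} conditionally on $\Phi$ and average over $\Phi$:
\[\E|\D(y)-F(y)|\lesssim\frac{F(y)}{\sqrt m}+T_k(y)+\frac1\eps\Big(e^{-\eps k}+\sqrt m\,e^{-c_0\eps n/(2m)}\Big).\]
The implied constant does not depend on $C_0$. For large enough $C_0$, the coefficient of $F(y)$ is therefore at most $\alpha$. Undoing the scaling gives the stated bound.

A query evaluates $\Phi$ once and then takes $O(m)$ operations. The construction evaluates $\Phi$ at $n$ points, spends $O(nmL)$ operations on the center with $L\le J=O(\Lambda)$, and spends $O((n+J)m^2)=O(nm^2)$ operations on the shells.
\end{proof}

\section{Lower Bounds for Distance Queries}\label{sec:lb}
Our lower bounds hold even if all data points and queries lie in the cube $\mathcal Q=[-\Delta d^{-1/p},\Delta d^{-1/p}]^d$, which is inscribed in the $\ell_p$ ball of radius $\Delta$. For $p=1$ and $\Delta=Rd/2$, this cube is a translate of $[0,R]^d$. Any random coins used at query time are regarded as part of $\D$. We start with datasets that consist of one repeated point.

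\begin{lemma}\label{lem:nested}
Let $1\le q\le d$ be an integer and let $0\le\alpha\le1/(500\sqrt q)$. Suppose an $\eps$-DP data structure satisfies $\E|\D(y)-F(y)|\le\alpha F(y)+A$ for all $y\in\mathcal Q$ and all datasets consisting of $n$ copies of a point of $\mathcal Q$. Then
\[A\ge\frac{n\Delta}{1600\sqrt q}\,4^{-20\eps n/q}.\]
\end{lemma}
\begin{proof}
On $\R^q$ use the norm $|v|_p=(\frac1q\sum_i|v_i|^p)^{1/p}$. Map $[-1,1]^q$ into $\mathcal Q$ by repeating each coordinate $\lfloor d/q\rfloor$ times, padding with zeros, and scaling by $\Delta d^{-1/p}$. This multiplies all distances by the same factor $\lambda\in[\Delta/2,\Delta]$. We identify points with their images.

By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most an $e^{-q/8}$ fraction of $\{\pm1\}^q$. A greedy choice therefore gives a code $\mathcal C\subseteq\{\pm1\}^q$ with distance at least $q/4$ and $|\mathcal C|\ge e^{q/8}$. In particular $|\mathcal C|\ge2$. Let $L=\lfloor20\eps n/q\rfloor+1$. Draw $s=(s_1,\dots,s_L)$ uniformly from $\mathcal C^L$, and let the dataset be $n$ copies of $x(s)=\sum_j4^{-j}s_j$. By group privacy, the law of $\D$ given any value of $s$ is at most $e^{\eps n}$ times its marginal law. So the mutual information, in nats, satisfies
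\begin{equation}\label{eq:info}I(s;\D)\le\eps n.\end{equation}
If the lemma fails, then $A\le n\lambda4^{-L}/(200\sqrt q)$. We show that this contradicts \eqref{eq:info}.

Fix $j$ and the prefix $s_{<j}$. For $t\in\{\pm1\}^q$, consider the query $y_t=\sum_{i<j}4^{-i}s_i+4^{-j}t$. Its true answer is
\[F_s(y_t)=n\lambda4^{-j}|w-t|_p,\qquad w=\sum_{i\ge j}4^{j-i}s_i.\]
Here $\|w-s_j\|_\infty\le1/3$, so $|w-t|_p\le7/3$.

Let $s'$ have the same prefix and $s_j'\ne s_j$, and define $w'$ in the same way. In at least $q/4$ coordinates, $w$ and $w'$ have opposite signs and absolute value at least $2/3$. For uniform $t$, symmetry and Khintchine's inequality \citep{szarek} give
\[\E_t|\beta_0+\ip\beta t|\ge\E_t|\ip\beta t|\ge\|\beta\|_2/\sqrt2\qquad\text{for all }\beta_0\in\R,\ \beta\in\R^q.\]
For $p=1$, we have $|w_i-t_i|=\max\{1,|w_i|\}-t_i\bar w_i$, where $\bar w_i$ is $w_i$ truncated to $[-1,1]$. So $|w-t|_1-|w'-t|_1$ is affine in $t$, and at least $q/4$ of its coefficients have size at least $4/(3q)$. Its mean absolute value is thus at least $\sqrt2/(3\sqrt q)$. For $p=2$, the difference of squares $|w-t|_2^2-|w'-t|_2^2$ is affine with coefficients $2(w_i'-w_i)/q$, so its mean absolute value is at least $2\sqrt2/(3\sqrt q)$. Dividing by $|w-t|_2+|w'-t|_2\le14/3$ leaves at least $\sqrt2/(7\sqrt q)$. In both cases,
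\begin{equation}\label{eq:sep}\E_t|F_s(y_t)-F_{s'}(y_t)|\ge S_j:=\frac{n\lambda4^{-j}}{5\sqrt q}.\end{equation}

On the other hand, the accuracy guarantee gives, for every $s$,
\[\E_\D\E_t|\D(y_t)-F_s(y_t)|\le\tfrac73\alpha n\lambda4^{-j}+A\le S_j/20.\]
So the inner expectation is less than $S_j/2$ with probability at least $9/10$. Given $\D$ and $s_{<j}$, choose the completion $s'$ of the prefix that minimizes $\E_t|\D(y_t)-F_{s'}(y_t)|$. By \eqref{eq:sep}, $s_j'=s_j$ with probability at least $9/10$. The binary entropy of $1/10$ is less than $0.33$ nats, so Fano's inequality yields
\[I(s_j;\D\mid s_{<j})\ge0.9\ln|\mathcal C|-0.33\ge0.4\ln|\mathcal C|\ge q/20.\]
By the chain rule, $I(s;\D)\ge Lq/20>\eps n$, contradicting \eqref{eq:info}.
\end{proof}

\begin{theorem}\label{thm:lb}
Let $\alpha\in(0,1/2]$, $\eps n\ge1$, $1\le k\le n$ and $0\le K\le\alpha n/(2k)$. Suppose an $\eps$-DP data structure satisfies
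\[\E|\D(y)-F(y)|\le\alpha F(y)+K\,T_k(y)+A\]
for all datasets of size $n$ and all queries in $\mathcal Q$. Then:
\begin{enumerate}
\item $A=\Omega(\Delta/\eps)\cdot e^{-4K\eps k}$, even if the guarantee is required only at the query $y=0$.
\item If $d\ge\alpha^{-2}$ and $\eps n\ge\alpha^{-2}$, then $A=\Omega(\Delta/(\alpha\eps))\cdot e^{-O(\alpha^2\eps n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t=\lceil\max\{4Kk,1/\eps\}\rceil\le n$. Let $X$ consist of $n$ copies of $0$, and obtain $X'$ by moving $t$ points to a corner of $\mathcal Q$. On $X$ we have $\E|\D(0)|\le A$, so group privacy gives $\E|\D(0)|\le e^{\eps t}A$ on $X'$. On $X'$ we also have $F(0)=t\Delta$ and $KT_k(0)\le t\Delta/4$, so $\E|\D(0)|\ge t\Delta/4-A$. Therefore
\begin{equation}\label{eq:single}A\ge\frac\Delta{8\eps}\,e^{-\eps t}.\end{equation}
Since $\eps t\le4K\eps k+2$, this proves the first part.

If $\alpha>1/1000$, the second part also follows from \eqref{eq:single}, because $\eps t\le\eps n\le10^6\alpha^2\eps n$. Suppose $\alpha\le1/1000$. On a dataset of $n$ equal points, $KT_k(y)=(Kk/n)F(y)\le\alpha F(y)$. So Lemma~\ref{lem:nested} applies with relative error $2\alpha$ and $q=\lfloor(1000\alpha)^{-2}\rfloor=\Theta(\alpha^{-2})$. It gives $A=\Omega(\alpha n\Delta)\,e^{-O(\alpha^2\eps n)}$, and $\alpha n\ge1/(\alpha\eps)$.
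\end{proof}

\begin{remark}\label{rem:additive}
Without relative error, the additive error is $\Omega(\Delta\sqrt d/\eps)$ for every $n\ge d/\eps$. To see this, pad a dataset of $\lceil d/\eps\rceil$ points with copies of $0$, subtract their known contribution from each answer, and apply Lemma~\ref{lem:nested} with $\alpha=0$ and $q=d$. This is essentially the packing bound for marginals \citep{ht}. For $\ell_1$ on $[0,R]^d$ and large $n$, the dependence on the dimension is therefore $d^{1.5}$ without relative error, where \citep{liu} is tight up to logarithms, and $d$ with it.
\end{remark}

\section{Corollaries of Our Data Structure}\label{sec:cor}
Let $\mathrm{diam}(X)$ be the $\ell_p$ diameter of the dataset. By the triangle inequality, every data point is within distance $F(y)/n+\mathrm{diam}(X)$ of $y$. Hence
\begin{equation}\label{eq:diam}T_k(y)\le\frac knF(y)+k\cdot\mathrm{diam}(X).\end{equation}
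In this section $C\ge1$ is the constant of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:worst}
For all $n,d$ and $\alpha\in(0,1)$, there is an $\eps$-DP data structure with error $(1+\alpha,A)$ at every $y\in\R^d$, where $A=O(\Delta/\eps)\cdot(1+\alpha^{-1}e^{-\Omega(\alpha^2\eps n)})$.
\end{corollary}
\begin{proof}
If $\eps n<4C/\alpha$, answer $n\|y\|_p$. The error is at most $n\Delta=O(\Delta/(\alpha\eps))$, which suffices because $\alpha^2\eps n=O(1)$. Otherwise apply Theorem~\ref{thm:main} with relative error $\alpha/2$ and $k=\lceil1/\eps\rceil$. Then $Ck/n\le\alpha/2$, and the claim follows from \eqref{eq:diam} and $\mathrm{diam}(X)\le2\Delta$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\alpha\le1/2$, $d\ge\alpha^{-2}$ and $\eps n\ge\alpha^{-2}$. On the ball of radius $\Delta$, and also on the cube $\mathcal Q$, the optimal $A$ for which error $(1+\alpha,A)$ is achievable under $\eps$-DP is
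\[\Theta\Big(\frac\Delta\eps\Big)\cdot\Big(1+\frac1\alpha e^{-\Theta(\alpha^2\eps n)}\Big).\]
In this range, additive error $O(\Delta/\eps)$ becomes achievable at $n=\Theta(\log(1/\alpha)/(\eps\alpha^2))$.
\end{corollary}
\begin{proof}
Combine Corollary~\ref{cor:worst} with both parts of Theorem~\ref{thm:lb} for $K=0$.
\end{proof}

A larger $k$ makes the error depend mainly on the actual diameter, which the algorithm is not given.

\begin{corollary}\label{cor:diam}
Let $\alpha\in(0,1)$ and $\beta\in(0,1/e]$. If $n\ge C'\log(1/(\alpha\beta))/(\eps\alpha^2)$ for a large enough constant $C'$, then there is an $\eps$-DP data structure such that, for every $y\in\R^d$,
\[\E|\D(y)-F(y)|\le\alpha F(y)+O\Big(\frac{\mathrm{diam}(X)\log(1/\beta)+\beta\Delta}\eps\Big).\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with relative error $\alpha/2$ and $k=\lceil\ln(1/\beta)/\eps\rceil$. The assumption on $n$ gives $Ck/n\le\alpha/2$, and both exponential terms are at most $\beta$. Now use \eqref{eq:diam}.
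\end{proof}

\section{Conclusion}
With relative error $\alpha$, a private data structure for $\ell_1$ or $\ell_2$ distance queries needs no more additive error than a single query, once the dataset has on the order of $\log(1/\alpha)/(\eps\alpha^2)$ points. The exact threshold for $d<1/\alpha^2$ remains open. Our results are theoretical and the constants in our proofs are large, so it would also be useful to learn whether a tuned version of the algorithm is competitive at practical dataset sizes.

\end{document}
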